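\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\tO}{\tilde{\mathrm{O}}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\hb}{\hat{\beta}}

\title{Subquadratic Amortized Primal-Dual Update\\for Weighted Matching in General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to keep a minimum-weight perfect matching and an optimal dual solution when the weights of all edges at one vertex are replaced again and again.
For bipartite graphs, Morita, Shiroshita, Yamaguchi, and Yokoi showed that one run of Dijkstra's algorithm per update is enough, which takes $\mathrm{O}(n^2)$ time on a dense graph with $n$ vertices.
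We go below this bound, and we do so for general (nonbipartite) graphs with arbitrary real weights.
For every fixed $\delta>0$, our randomized algorithm processes $K$ updates online in $\mathrm{O}(n^{2+\delta})+Kn^2/2^{\Omega(\sqrt{\log n})}$ expected total time.
It never errs, and it returns the matching and the blossom dual explicitly after each update.
The bound is amortized, and it is an improvement only for dense graphs.
Under the online matrix-vector multiplication conjecture, the amortized time cannot be reduced to $\mathrm{O}(n^{2-\epsilon})$.
\end{abstract}

\section{Introduction}
The standard algorithms for weighted matching are primal-dual: the Hungarian method for bipartite graphs and Edmonds' blossom algorithm~\cite{Edmonds} for general graphs.
Both repeat a search that moves the dual solution until an augmenting path of tight edges appears.

Suppose that an optimal pair of solutions is at hand and that the edges at one vertex receive new weights.
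Morita, Shiroshita, Yamaguchi, and Yokoi~\cite[Theorem~3.1]{MSYY} proved that, in a bipartite graph with $n$ vertices and $m$ edges, both solutions can be repaired in $\rO(m+n\log n)$ time by one search.\footnote{An $\rO(n^2)$ bound also appears in \cite{MSD}. The application in \cite{MSYY} to the envy-cycle procedure has since been improved by Suksompong~\cite{Suksompong}, and we do not return to it.}
The same bound follows for general graphs from the reoptimization technique of Ball and Derigs~\cite{BD} and Gabow's implementation of a search~\cite{Gabow}.
Recent shortest path algorithms~\cite{DMSY,GZ} give better bounds for very sparse bipartite graphs.
On dense graphs, all these methods may read the whole weight matrix in every update, although only $\rO(n)$ numbers are given and only $\rO(n)$ are returned.\footnote{Algebraic algorithms are faster in a different setting: they maintain the optimal value under single-edge updates when the weights are small integers~\cite{Sankowski,BKZ}.}

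In this paper, we reduce the expected amortized update time to $n^2/2^{\Omega(\sqrt{\log n})}$ for general graphs with real weights (Theorem~\ref{thm:main}).
The total time has an additional one-time term $\rO(n^{2+\delta})$, where $\delta>0$ is any constant.
Each update may occur at any vertex and may depend on the earlier outputs.
Randomness affects only the running time.
In contrast to the bound of \cite{MSYY}, ours is not a worst-case bound, and it is better only when $m\ge n^2/2^{c\sqrt{\log n}}$ for a small constant $c>0$.
On the other hand, the problem contains online Boolean vector-matrix-vector multiplication (Remark~\ref{rem:omv}), and our bound has the same form as that of Larsen and Williams~\cite{LW} for this much simpler task.

Our starting point is their idea of storing some past queries and using an orthogonal vectors algorithm to find the entries that these do not account for.
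In our setting, a finished search leaves behind inequalities of the form $w(u,v)\ge a(u)+b(v)$.
From a few past searches we assemble a \emph{surrogate matrix} $W$ of small max-plus rank.
It lies below $w$ almost everywhere and, on average, above almost all the right-hand sides that the next search produces.
A real entry can be approached from below indefinitely, so the progress argument for Boolean matrices is unavailable.\footnote{Hu and Polak~\cite{HP} reduce several non-Boolean online products to the Boolean one, but for the min-plus product they need bounded monotone integer entries.}
We replace it by a rounding step and by sampling the past at several time scales.

We then run Edmonds' search with the help of $W$.
There are two obstacles.
First, fast matrix multiplication answers questions about $W$ only in large batches, while the search asks them one at a time.
We overcome this by a dynamic nearest neighbor structure.
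The second obstacle is specific to nonbipartite graphs.
When nested blossoms are expanded, a vertex can leave and reenter the search tree $\Theta(n)$ times, so even reporting these changes to a data structure can take quadratic time.
We therefore handle the vertices of large blossoms in clusters, and compute in advance lower bounds that spare us from opening most clusters.

Several ingredients come from earlier work.
Driving a matching algorithm by nearest neighbor queries goes back to Vaidya~\cite{Vaidya}.
The rounding step uses Fredman's trick~\cite{Fredman} with sampled pivots (cf.~\cite{CVX}), and the sampling of the past was suggested by depth-robust graphs~\cite{EGS}.
Setting aside elements that occur in many lists is an idea of Chan~\cite{Chan}.
Section~\ref{sec:count} is an adaptation of known methods, mainly that of Chan and Williams~\cite{CW}.

Section~\ref{sec:pre} reviews Edmonds' search and fixes the parameters.
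Section~\ref{sec:tools} constructs the surrogate matrix and the data structures built on it.
Section~\ref{sec:PDU} gives the update algorithm and treats other formulations, including the assignment problem.

\section{Preliminaries}\label{sec:pre}
Until Section~\ref{sec:other}, the graph is the complete graph on $V=\{1,\dots,n\}$ with $n$ even, and the weights form a symmetric real matrix $w$ with zero diagonal.
Real numbers are only added, subtracted, halved, and compared, at unit cost.
All other computation is done on a randomized RAM with $\rO(\log n)$-bit words.
Logarithms are binary, and $\tO$ hides factors polynomial in $\log n$.
To break ties we use the lexicographically ordered group $\KK=\RR^2$, in which a real $x$ is identified with $(x,0)$.

We recall the blossom algorithm (see \cite[Chapter~26]{Schrijver} and \cite{GMG}).
Let $\cB$ be a laminar family of odd subsets of $V$ that contains all singletons.
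Its members are called \emph{blossoms}, and the singletons are \emph{trivial}.
For $y\colon\cB\to\RR$, the \emph{slack} of an edge $uv$ is $w(u,v)$ minus the sum of $y(B)$ over the blossoms $B$ containing exactly one of $u$ and $v$.
An edge of slack $0$ is \emph{tight}.
For a matching $\mu$, the triple $(\mu,\cB,y)$ is a \emph{structured matching} if the following hold.
\begin{itemize}
\item All slacks are nonnegative, and $y(B)\ge0$ for every nontrivial blossom $B$.
\item The edges of $\mu$ are tight.
\item The children of each nontrivial blossom $B$ are joined in a stored odd cycle of tight edges, and $\mu$ covers all but one vertex of $B$ by edges of this cycle and of the cycles nested in it.
\end{itemize}
If $\mu$ is perfect, then it has minimum weight and $y$ is an optimal dual solution.
We then call the triple \emph{optimal}.
It occupies $\rO(n)$ words.

A \emph{search} grows an alternating tree of tight edges on the maximal blossoms, rooted at one that contains an unmatched vertex.
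Blossoms at even and odd depth are \emph{outer} and \emph{inner}, respectively, and the other maximal blossoms are \emph{free}.
A vertex has the label of its maximal blossom.
As a clock $\tau$ runs from $0$, the value $y(B)$ rises at unit rate for outer $B$ and falls at unit rate for inner $B$.
The following \emph{events} are executed when they become due, simultaneous ones in any order.
\begin{description}
\item[Grow.] An edge from an outer vertex to a free blossom $B$ is tight. If $B$ contains an unmatched vertex, then $\mu$ is augmented and the search ends. Otherwise $B$ becomes inner and the blossom matched to it becomes outer.
\item[Shrink.] An edge between two different outer blossoms is tight. The cycle that it closes in the tree becomes a new outer blossom, with dual value $0$.
\item[Expand.] A nontrivial inner blossom $B$ has $y(B)=0$. It is removed from $\cB$. The even-length path of its cycle between its two tree edges takes its place in the tree, beginning and ending with an inner child. The other children become free.
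\end{description}
A search keeps the triple structured and has $\rO(n)$ events.
An outer vertex stays outer, and an inner blossom stays inner until it is expanded or absorbed by a shrink.
In particular, every inner or free blossom belongs to the initial family, and each member of that family is free during at most one period.

Let $\pi(v)=\sum_{B\ni v}y(B)$, and let $y^0$ and $\pi^0$ be the values at the start of the search.
For an initial blossom $B$, let $c(B)$ be the sum of $y^0$ over the initial blossoms properly containing $B$.
An outer vertex $u$ has $\pi(u)=\tau-\alpha(u)$, where $\alpha(u)$ is fixed when $u$ becomes outer.
A vertex $v$ of a free blossom $B$ has $\pi(v)=\pi^0(v)-c(B)$, because all blossoms above $B$ have been expanded and $y(B)$ has not moved.
Hence, if no other event intervenes, an edge $uv$ becomes tight at time
\begin{align}
&w(u,v)+\alpha(u)-\pi^0(v)+c(B) &&\text{if $u$ is outer and $v$ lies in a free blossom $B$},\label{eq:grow}\\
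&\bigl(w(u,v)+\alpha(u)+\alpha(v)\bigr)/2 &&\text{if $u$ and $v$ lie in different outer blossoms}.\label{eq:shrink}
\end{align}

Apart from minimizing \eqref{eq:grow} and \eqref{eq:shrink} before each event, a search takes $\tO(n)$ time by standard bookkeeping~\cite{GMG}.
For instance, order $V$ so that every initial blossom is an interval, keep the inner and free intervals in a search tree, and store each $y(B)$ together with the time at which $B$ last changed its label.
A shrink or an expansion then costs, up to logarithmic factors and in the amortized sense, the length of its cycle.
The augmentation visits each blossom at most once.

A \emph{nearest neighbor structure} holds a set $S\subseteq V$, initially empty, in which each member $v$ has a real \emph{offset} $\beta(v)$.
Its operations are insertion, deletion, and the \emph{query} for a vertex $u$, which returns the member $v$ minimizing $w(u,v)+\beta(v)$ (the smallest such $v$ in case of ties).
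A \emph{closest pair structure} holds two disjoint sets with offsets and maintains a pair $(u,v)$, one from each set, minimizing $w(u,v)+\beta(u)+\beta(v)$.
We use Eppstein's reduction for minima of arbitrary binary functions.

\begin{lemma}[Eppstein~\cite{Eppstein}]\label{lem:epp}
There is a deterministic algorithm that carries out $N$ insertions and deletions in an initially empty closest pair structure by $\rO(N\log^2n)$ operations on nearest neighbor structures and $\tO(N)$ further time.
\end{lemma}

All samples below are drawn uniformly and independently, with replacement.

\begin{lemma}\label{lem:sample}
Suppose that some of $N$ objects carry values from a totally ordered set, and sample $r$ of the $N$ objects.
In expectation, at most $N/r$ objects carry a value that is strictly smaller than every value carried by a sampled object.
\end{lemma}

\begin{proof}
The object with the $i$th smallest value is counted only if none of the first $i$ is sampled, and $\sum_{i=1}^N(1-i/N)^r\le N/r$.
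\end{proof}

Finally, fix $0<\delta\le1/2$ and a sufficiently small constant $\gamma=\gamma(\delta)>0$, and put
\[h=2^{\lfloor\gamma\sqrt{\log n}\rfloor},\qquad \sigma=h^4,\qquad g=h^5,\qquad f=h^{45}.\]
The choice of $\gamma$ ensures that each of the finitely many quantities of the form $2^{\rO(\log^2f)}$ below is at most $n^{\min\{\delta,\,0.05\}}$.
We assume that $n$ exceeds a suitable constant.

\section{Searching the Weight Matrix through a Surrogate}\label{sec:tools}
This section does not involve matchings.
We construct the surrogate matrix in Section~\ref{sec:sur}, answer batched questions about it in Section~\ref{sec:count}, and derive a nearest neighbor structure in Section~\ref{sec:nn}.

\subsection{Surrogate Matrix}\label{sec:sur}
\begin{definition}
A \emph{certificate} for a real matrix $A$ consists of a row set $I$, a column set $J$, and functions $a\colon I\to\KK$ and $b\colon J\to\KK$ such that $A(u,v)\ge a(u)+b(v)$ on $I\times J$.
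\end{definition}

During each update, our algorithm \emph{files} some certificates for the weights then in force.
We rely on the following property, which is verified in the proof of Theorem~\ref{thm:main}.
\begin{itemize}
\item[$(*)$] At most $f$ certificates are filed per update. They and the operations applied to the nearest neighbor structures are determined by the input, independently of all random choices.
\end{itemize}

We first round a certificate so that each entry has only a few possible values.
Let $A$ be a real $N_1\times N_2$ matrix.
Take a sample $P$ of $r$ rows and a sample $Q$ of $r^2$ columns, and define the \emph{grid} of an entry $(u,v)$ by
\[\Gamma(u,v)=\{\,A(u,q)+A(p,v)-A(p,q)\mid p\in P,\ q\in Q\,\}.\]
Let $Z$ be a set of entries on which $A(u,v)\ge a(u)+b(v)$, where $Z$, $a$, and $b$ do not depend on the samples.
Let $p(v)$ minimize $A(p,v)-a(p)$ over the $p\in P$ with $(p,v)\in Z$.
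Let $q(u,p)$ minimize $A(u,q)-A(p,q)$ over the $q\in Q$ for which this difference is at least $a(u)-a(p)$.
For $(u,v)\in Z$, the \emph{rounded value} is
\[R(u,v)=A(u,q)+A(p,v)-A(p,q),\qquad\text{where } p=p(v)\text{ and }q=q(u,p).\]
We put $R(u,v)=-\infty$ if $p$ or $q$ does not exist, or if $(u,v)\notin Z$.

\begin{lemma}\label{lem:round}
The inequalities $a(u)+b(v)\le R(u,v)\le A(u,v)$ hold on $Z$ with at most $2N_1N_2/r$ exceptions in expectation.
\end{lemma}

\begin{proof}
Discard $(u,v)\in Z$ if $A(u,v)-a(u)<A(p,v)-a(p)$ for all $p\in P$ with $(p,v)\in Z$.
By Lemma~\ref{lem:sample}, this removes at most $N_1/r$ entries per column in expectation.

Next fix rows $u$ and $p\in P$ that occur in $Z$.
Give a column $v$ the value $A(u,v)-A(p,v)$ if this is at least $a(u)-a(p)$.
Discard $(u,v)$ if $v$ has a value smaller than all values in $Q$.
This removes at most $N_2/r^2$ entries in expectation for each of at most $N_1r$ choices of $(u,p)$.

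Let $(u,v)\in Z$ remain.
By the first step, $p=p(v)$ exists and $A(u,v)-A(p,v)\ge a(u)-a(p)$.
By the second, $q=q(u,p)$ exists and
\[a(u)-a(p)\le A(u,q)-A(p,q)\le A(u,v)-A(p,v).\]
Add $A(p,v)$ throughout and use $A(p,v)-a(p)\ge b(v)$.
\end{proof}

A \emph{term} is a matrix of the form $\rho(u)+\kappa(v)$, where $\rho$ and $\kappa$ take values in $\RR\cup\{-\infty\}$.
If $Z=I\times J$, then $R$ is the entrywise maximum of at most $r$ terms, one for each $p\in P\cap I$.
Indeed, take $\rho(u)=A(u,q)-A(p,q)$ if $u\in I$ and $q=q(u,p)$ exists, take $\kappa(v)=A(p,v)$ if $v\in J$ and $p(v)=p$, and take $-\infty$ elsewhere.
These terms are computed in $\rO((N_1+N_2)r^3)$ time.

We next decide which past updates to remember.
Let
\[L=15\log f,\qquad T_j=f^{13+2j}\quad(0\le j\le L),\qquad T=T_L\le n^\delta.\]
Divide the updates into \emph{epochs} of length $T$, and number those of one epoch $1,\dots,T$.
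For each level $j$, divide the epoch into \emph{$j$-blocks} of $T_j$ consecutive updates, and \emph{mark} each update at level $j$ independently with probability $f^2/T_j$.
An update $t'<t$ is \emph{remembered at $t$} if, for some $j$, it is marked at level $j$ and lies in the same $j$-block as $t$.
At most $(L+1)f^2$ updates are remembered at $t$ in expectation.

\begin{lemma}\label{lem:record}
Fix a sequence $z_1,\dots,z_T\in\RR\cup\{-\infty\}$ with at most $2^L$ distinct finite values.
Call $t$ a \emph{record} if $z_t$ is finite and $z_t>z_{t'}$ for every $t'$ remembered at $t$.
The expected number of records is at most $(2L+1)T/f^2$.
\end{lemma}

\begin{proof}
Define \emph{$j$-records} in the same way, using only the marks at levels $0,\dots,j$.
We prove the following by induction on $j$: for any $j$-block and any set $\Gamma$ of at most $2^j$ reals, the expected number of $j$-records in the block with value in $\Gamma$ is at most $(2j+1)T_j/f^2$.

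For $j=0$, only one value is concerned.
No occurrence after the first marked one is a $0$-record, so the expectation is at most $T_0/f^2$.

For $j\ge1$, split $\Gamma$ into a lower and an upper part, each of size at most $2^{j-1}$.
Let $t^*$ be the first update of the block that has an upper value and is marked at level $j$, with $t^*=\infty$ if there is none.
In expectation, at most $T_j/f^2$ updates before $t^*$ have upper values.
The $(j-1)$-block containing $t^*$ has $T_j/f^2$ updates.
We count all of these.
In each earlier $(j-1)$-block, only lower values remain to be counted.
In each later one, $t^*$ is remembered, so only upper values can be $j$-records.
Condition on the marks at level $j$, and apply the induction hypothesis to each of these $(j-1)$-blocks with the appropriate part of $\Gamma$.
Since every $j$-record is a $(j-1)$-record, they contribute at most $(2j-1)T_j/f^2$ together.
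\end{proof}

Algorithm~\ref{alg:sur} combines the two constructions.
A vertex is \emph{modified} if it has been updated in the present epoch, the current update included.

\begin{algorithm}[h]
\caption{~Surrogate Matrix (One Epoch)}\label{alg:sur}
\begin{description}
\item[Input:] The weight matrix $A$ at the start of the epoch and, as they arrive, the updated vertices and the filed certificates.
\item[Output:] At the start of each update, a real matrix $W$ and a set $X\subseteq V\times V$.
\end{description}
\begin{enumerate}
\item Draw the samples $P$ and $Q$ for $A$ with $r=f^5$, and draw the marks.
\item For $t=1,\dots,T$, do the following.
\begin{enumerate}
\item Let $W$ be the entrywise maximum of the constant $\min_{u,v}A(u,v)$ and the matrices $R_{t'}$ of the updates $t'$ remembered at $t$. If more than $f^4$ updates are remembered, use the constant alone.
\item Let $X$ consist of the entries with $W(u,v)>A(u,v)$ and all entries in the rows and columns of modified vertices.
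\item After update $t$, delete the modified vertices from its certificates, which makes them certificates for $A$. Define $R_t$ as the entrywise maximum of their rounded matrices. If $t$ is marked, compute and store the terms of $R_t$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

We keep $W$ both as an explicit table and as a maximum of $D\le f^4\cdot f\cdot f^5+1=f^{10}+1$ terms.
Outside $X$ we have $W\le w$, for the weights both before and after the current update.
For the analysis, let $Y$ be the union of $X$ and the set of entries $(u,v)$ such that
\[(u,v)\in I\times J\quad\text{and}\quad W(u,v)<a(u)+b(v)\]
for some certificate $(I,J,a,b)$ filed in the current update.
We write $X(u)$ and $Y(u)$ for the column sets of $X$ and $Y$ in row $u$.

\begin{lemma}\label{lem:sur}
Assume $(*)$.
Over one epoch, the expected running time of Algorithm~\ref{alg:sur} and the expected sum of the sizes $|Y|$ are both $\rO(Tn^2/f)$.
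\end{lemma}

\begin{proof}
The table $W$ and the list of entries with $W>A$ are recomputed only after a marked update or at the start of a $0$-block.
This happens $\rO(T/f^{11})$ times in expectation and takes $\rO(f^{10}n^2)$ time each, including the computation of new terms.
The modified vertices contribute at most $2Tn=\rO(n^2/f)$ entries per update.

Every other entry $(u,v)$ of $Y$ at update $t$ falls under one of four cases.
\begin{enumerate}
\item More than $f^4$ updates are remembered. By Markov's inequality, this has probability at most $(L+1)/f^2$.
\item The entry is an exception in Lemma~\ref{lem:round} for a certificate of a remembered update. This covers the entries with $W>A$. The marks are independent of $P$ and $Q$, so there are at most $(L+1)f^2\cdot f\cdot2n^2/f^5$ such entries in expectation.
\item The entry is an exception for a certificate of update $t$. There are at most $f\cdot2n^2/f^5$ such entries in expectation.
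\item None of the above holds. Then some certificate of update $t$ gives $R_t(u,v)\ge a(u)+b(v)>W(u,v)\ge R_{t'}(u,v)$ for all remembered $t'$. Thus $t$ is a record of the sequence $(R_t(u,v))_t$.
\end{enumerate}
Given $P$ and $Q$, the sequence in the last case is independent of the marks by $(*)$.
Its finite values lie in $\Gamma(u,v)$, which has at most $f^{15}=2^L$ elements, so Lemma~\ref{lem:record} applies.
Each case therefore contributes $\rO(LTn^2/f^2)=\rO(Tn^2/f)$ over the epoch.
\end{proof}

From now until the proof of Theorem~\ref{thm:main}, and in Section~\ref{sec:search}, we consider one update and condition on the random choices of Algorithm~\ref{alg:sur}.
By $(*)$, this fixes $W$, $X$, and $Y$.

\subsection{Counting and Listing Small Entries}\label{sec:count}
The next lemma combines the bucketing of Matou\v{s}ek~\cite{Matousek} with the method of Chan and Williams~\cite{CW} for counting orthogonal pairs.
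It uses three known facts.
\begin{itemize}
\item For every $d$ and $\epsilon$, one can construct in time polynomial in $d/\epsilon$ a multiset $\Omega\subseteq\{0,1\}^d$ of size $\rO(d^2/\epsilon^2)$ such that every nonzero $z\in\{0,1\}^d$ has odd inner product with a fraction $1/2\pm\epsilon$ of $\Omega$~\cite{AGHP}.
\item The polynomial $M_k(x)=1-(1-x)^k\sum_{j<k}\binom{k+j-1}{j}x^j$, of degree $2k-1$, satisfies $M_k(x)\equiv(x\bmod2)\pmod{2^k}$ for every integer $x$~\cite{BT}.
\item An $N\times N^{0.1}$ matrix and an $N^{0.1}\times N$ matrix of $\rO(\log N)$-bit integers can be multiplied in $N^2(\log N)^{\rO(1)}$ time (\cite{Coppersmith}; see also \cite{Williams}).
\end{itemize}

\begin{lemma}\label{lem:count}
Let $U\subseteq V$, $\xi\colon U\to\KK\cup\{+\infty\}$, and $\eta\colon V\to\KK$.
Let $C_1,\dots,C_z\subseteq V$ be disjoint sets, each of size at most $f$.
The numbers
\[\bigl|\{\,v\in C_j\mid W(u,v)<\xi(u)+\eta(v)\,\}\bigr|\qquad(u\in U,\ 1\le j\le z)\]
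can be computed deterministically in $\tO(|U|z+n^2/f)$ time.
\end{lemma}

\begin{proof}
For each term $\rho_i+\kappa_i$ of $W$, sort the row values $\rho_i(u)-\xi(u)$ and the column values $\eta(v)-\kappa_i(v)$ into one increasing list, with columns first in case of ties.
Then $W(u,v)<\xi(u)+\eta(v)$ if and only if row $u$ precedes column $v$ in all $D$ lists.
Cut each list into $f^{21}$ segments of length $\rO(n/f^{21})$.
Define $\varphi(u),\psi(v)\in\{0,1\}^d$ with $d=Df^{21}$ as follows.
Coordinate $(i,l)$ of $\varphi(u)$ is $1$ if $u$ is in segment $l$ of list $i$, and that of $\psi(v)$ is $1$ if $v$ is in an earlier segment of that list.

Unless $u$ and $v$ share a segment, $\varphi(u)$ and $\psi(v)$ are orthogonal exactly when $W(u,v)<\xi(u)+\eta(v)$.
Only $\rO(Dn^2/f^{21})$ pairs share a segment.
Each of them can be examined in $\rO(D)$ time to correct the counts, for a total of $\rO(n^2/f)$.
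It remains to count orthogonal pairs.

Take $\Omega$ with $\epsilon=1/(5f)$, and the least $k$ with $2^k>f|\Omega|$, so that $k=\rO(\log f)$.
The residue
\[\nu(u,j)=\Bigl(\sum_{v\in C_j}\ \sum_{\omega\in\Omega}M_k\Bigl(\sum_{l=1}^d\omega_l\,\varphi_l(u)\,\psi_l(v)\Bigr)\Bigr)\bmod2^k\]
is the number of pairs $(v,\omega)$ for which the innermost sum is odd.
Hence $2\nu(u,j)/|\Omega|$ differs from the number of nonorthogonal $v\in C_j$ by at most $2\epsilon f<1/2$, and determines it.

Expand the sum over $\omega$ as a polynomial in the products $\varphi_l(u)\psi_l(v)$.
This takes $2^{\rO(\log^2f)}$ time and gives at most $(d+1)^{2k}\le n^{0.05}$ monomials, each a function of $u$ times a function of $v$.
After summing the latter functions over each $C_j$, we obtain $\nu$ as a matrix product modulo $2^k$ with inner dimension at most $n^{0.05}$.
Computing it in output blocks of side $\lceil\sqrt n\rceil$ takes $\tO((|U|+\sqrt n)(z+\sqrt n))=\tO(|U|z+n^{1.5})$ time.
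\end{proof}

Listing follows by the usual isolation of witnesses (cf.~\cite{Seidel}).

\begin{lemma}\label{lem:list}
Let $J\subseteq V$, and let $\xi\le\xi'$ and $\eta$ be as in Lemma~\ref{lem:count} with $U=V$, where $\xi\equiv-\infty$ is also allowed.
The set
\[\Lambda=\{\,(u,v)\in V\times J\mid \xi(u)+\eta(v)\le W(u,v)<\xi'(u)+\eta(v)\,\}\]
can be listed without error in $\tO(|\Lambda|+n^2/f)$ expected time.
\end{lemma}

\begin{proof}
Subtracting the results of two calls to Lemma~\ref{lem:count} counts the entries of $\Lambda$ by row and bucket.
Buckets of size $f$ give the number $d_u$ of entries in each row $u$ in $\tO(n^2/f)$ time.
Group the rows by the least power of two $z\ge\max\{d_u,n/f\}$.

For a group $U$, permute $V$ at random and cut it into at most $2z$ buckets of size at most $\lceil n/(2z)\rceil\le f$.
A given entry of row $u$ shares its bucket with another entry of that row with probability at most $d_u/(2z)\le1/2$.
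Count the entries in each bucket and, for each bit position, those whose column index has that bit set.
Wherever the first count is $1$, the others spell out the column.
Repeat until $d_u$ distinct entries are known in every row $u\in U$.
The expected number of repetitions is $\rO(\log n)$, and each takes $\tO(|U|z+n^2/f)$ time.
The sum of $|U|z$ over the $\rO(\log n)$ groups is $\rO(|\Lambda|+n^2/f)$.
\end{proof}

\subsection{Nearest Neighbor Queries}\label{sec:nn}
We now answer queries one at a time.
Put $\hb(v)=(\beta(v),v)\in\KK$, so that the values $w(u,v)+\hb(v)$ in a row are distinct.
Divide the operations on a structure into \emph{phases} of $k=\lceil n/g^4\rceil$ operations, and the phases into \emph{sessions} of $g^3$ phases.
A member of $S$ is \emph{old} if it has been present since the start of the session, and \emph{new} otherwise.
There are $\rO(n/g)$ new members at any time.
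In the first session all members are new, and a query simply inspects them.

At the start of every later session, draw a fresh sample $P$ of $g^2$ vertices and a fresh sample $Q$ of $g^3$ vertices.
At the start of each phase, let $O$ be the set of old members, and compute
\[\theta(u)=\min\{\,W(u,v)+\hb(v)\mid v\in O\cap Q\,\}\qquad(u\in V),\]
where $\min\emptyset=+\infty$.
Call $v\in O$ \emph{low for $u$} if $W(u,v)+\hb(v)<\theta(u)$, and \emph{heavy} if it is low for some $u\in P$.
Within a session $\theta(u)$ never decreases, so both properties persist while $v$ is old.
For each $u$ we keep a list containing all nonheavy $v\in O$ that are low for $u$.
At the start of a phase, we extend these lists by Lemma~\ref{lem:list}.
Here $J$ is the set of nonheavy members of $O$, $\eta=-\hb$ on $J$, and $\xi$ and $\xi'$ are the previous and present $\theta$.
In the first phase of a session, the lists start empty and $\xi\equiv-\infty$.

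Queries to a nonempty set are answered by Algorithm~\ref{alg:nn}.
A list entry that is no longer old is removed when it is met.

\begin{algorithm}[h]
\caption{~Nearest Neighbor Query}\label{alg:nn}
\begin{description}
\item[Input:] A vertex $u$.
\item[Output:] The member $v\in S$ of smallest value $w(u,v)+\hb(v)$.
\end{description}
\begin{enumerate}
\item If $u$ has a shortlist from this phase, go to Step 4.
\item If $|X(u)|\le k$, inspect the members that are new, heavy, in $Q$, in $X(u)$, or in the list of $u$. If the best of them has value at most $\theta(u)$, return it.
\item Read row $u$ of $w$, and store its $k+1$ best old members (all of them if there are fewer) as the shortlist of $u$.
\item Return the best member that is new or on the shortlist.
\end{enumerate}
\end{algorithm}

At the end of each phase outside the first session, including an unfinished last phase, we file one certificate.
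Its rows are the vertices queried in the phase while $S$ was nonempty, and $a(u)$ is the largest value of an answer given to $u$ in the phase.
Its columns are the members of $O$ that are still old, and $b=-\hb$.
The required inequality holds because these columns were present at every query of the phase.

\begin{lemma}\label{lem:nn}
The answers are always correct.
A fixed sequence of $N$ operations, distributed over any number of structures, takes $\tO(N(n/g+g^8|Y|/n))$ expected time.
It files at most $Ng^4/n$ certificates, which depend only on $w$ and the operations.
\end{lemma}

\begin{proof}
A member $v$ that is not inspected in Step 2 is old, is not low for $u$, and lies outside $X(u)$ and $Q$.
Therefore
\begin{equation}\label{eq:unseen}
w(u,v)+\hb(v)\ge W(u,v)+\hb(v)>\theta(u),
\end{equation}
where equality is excluded in the last step by the second coordinate, as $v\notin Q$.
So Step 2 is correct.
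Step 4 is correct because a phase has at most $k$ deletions.
Outside the first sessions there are at most $N/k$ phases and at most $N/(g^3k)\le Ng/n$ sessions, which gives the claim on certificates.

We next bound the number of list entries created in a session.
Fix $Q$ and a column $v$.
Give each row $u$ as its value the first phase in which $v$ is low for $u$, if there is one.
The column $v$ enters the list of $u$ only if this value is smaller than all values in $P$.
By Lemma~\ref{lem:sample}, a session thus creates at most $n^2/g^2$ entries in expectation.
Beyond the cost of these entries, the start of a phase takes $\tO(ng^3+n^2/f)=\tO(kn/g)$ time, since $f\ge g^5$.
The total is $\tO(Nn/g)$.

Again by Lemma~\ref{lem:sample}, at most $n/g^3$ columns are low for a given row in expectation, and hence at most $n/g$ are heavy.
So Steps 2 and 4 take $\tO(n/g)$ expected time, apart from removals of list entries, which are charged to their creation.

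Step 3 takes $\tO(n)$ time and is executed at most once per row and phase.
Suppose it is executed for $u$ although $|X(u)|\le k$.
All inspected members have values above $\theta(u)$, and so do the others by \eqref{eq:unseen}.
Thus $a(u)>\theta(u)$, that is, $Q$ contains some $v\in O$ with $W(u,v)+\hb(v)<a(u)$.
The set of all $v\in O$ with this property does not depend on $Q$.
Each of its elements is either deleted in the phase or, by the certificate of the phase, belongs to $Y(u)$.
Consequently, Step 3 is executed for $u$ with probability at most
\[\frac{|X(u)|}{k}+\frac{g^3(k+|Y(u)|)}{n}=\rO\Bigl(\frac1g+\frac{g^4|Y(u)|}{n}\Bigr).\]
At most $k$ rows are queried in a phase, so Step 3 costs $\tO(kn/g+g^4|Y|)$ per phase in expectation.
Multiplying by $N/k$ completes the proof.
\end{proof}

\section{Primal/Dual Update in General Graphs}\label{sec:PDU}
We give the update algorithm in Section~\ref{sec:perfect} and the implementation of its searches in Section~\ref{sec:search}.
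Section~\ref{sec:other} deals with variants of the problem.

\subsection{Perfect Matching Case}\label{sec:perfect}
Let the weights change at a vertex $s$.
If $s$ lies in a nontrivial blossom, then the change can destroy the tightness of a stored cycle.
Following the idea of Ball and Derigs~\cite{BD}, Algorithm~\ref{alg:PDU} therefore uses a first search, under the old weights, to expand all blossoms containing $s$.
A second search then rematches $s$.

\begin{algorithm}[h]
\caption{~Primal-Dual Update in a General Graph}\label{alg:PDU}
\begin{description}
\item[Input:] An optimal structured matching $(\mu,\cB,y)$ for $w$, a vertex $s$, and the new weights $\tw(s,v)$ of the edges at $s$.
\item[Output:] An optimal structured matching for the new weights $\tw$.
\end{description}
\begin{enumerate}
\item Attach a temporary unmatched vertex $s'$ to $s$ alone, by a tight edge. Start a search from $s'$ with the grow event on this edge, and stop as soon as $\{s\}$ is a maximal blossom. Remove $s'$.
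\item Remove from $\mu$ the edge $ss^*$ at $s$. Replace $w$ by $\tw$, and set $y(\{s\})\leftarrow\min_{v\ne s}(\tw(s,v)-\pi(v))$.
\item Run a search from $s$ until it augments $\mu$, and return $(\mu,\cB,y)$.
\end{enumerate}
\end{algorithm}

The vertex $s'$ takes part in no event after the first and is not entered in any data structure.
The following lemma is proved in Section~\ref{sec:search}.

\begin{lemma}\label{lem:search}
A search can be executed without error in $\tO(n^2/h+h^{44}|Y|)$ expected time, filing $\tO(h^{24})$ certificates.
Its events, its nearest neighbor operations, and its certificates are determined by the weights and the initial state of the search.
\end{lemma}

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is $c>0$ with the following property.
Given real weights on $n$ vertices and an optimal structured matching, Algorithm~\ref{alg:PDU}, run alongside Algorithm~\ref{alg:sur}, processes any $K$ single-vertex weight updates online in
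\[\rO\bigl(n^{2+\delta}+Kn^2/2^{c\sqrt{\log n}}\bigr)\]
expected total time.
After each update it returns, with certainty, a minimum-weight perfect matching and an optimal dual solution.
The updates may depend on the earlier outputs.
\end{theorem}

\begin{proof}
We begin with correctness.
In Step 1 there is no augmentation, since $s'$ is the only unmatched vertex.
The maximal blossom containing $s$ is inner and is the only child of the root.
It is never absorbed by a shrink, because the cycle would have to pass through $s'$, which has degree one.
When it is expanded, the child containing $s$ is again inner.
The search therefore stops when $\tau$ equals the sum of $y^0$ over the nontrivial blossoms containing $s$.

At this point no stored cycle has an edge at $s$.
Hence Step 2 yields a structured matching for $\tw$ in which exactly $s$ and $s^*$ are unmatched.
In Step 3, the blossom containing $s^*$ stays free until the augmentation, so the slack of $ss^*$ falls at unit rate.
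An augmentation thus occurs, and the resulting structured matching is perfect.

By Lemma~\ref{lem:search} and induction, the outputs and the certificates are deterministic functions of the input.
In particular, even if updates are chosen by looking at the outputs, they are independent of our random choices, and we may regard them as fixed.
An update files $\tO(h^{24})\le f$ certificates.
Thus $(*)$ holds.

By Lemmas~\ref{lem:sur} and \ref{lem:search}, an epoch takes expected time
\[\tO\bigl(Tn^2/h+h^{44}\cdot Tn^2/f\bigr)=\tO(Tn^2/h).\]
The same bound holds for an unfinished epoch, which can be padded by updates that file nothing.
There are at most $K/T+1$ epochs, and $T\le n^\delta$.
Since $\sqrt h$ exceeds every fixed power of $\log n$ for large $n$, the theorem follows with $c=\gamma/2$.
\end{proof}

\subsection{Implementation of a Search}\label{sec:search}
We prove Lemma~\ref{lem:search}.
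By Section~\ref{sec:pre}, it suffices to select the next event $\rO(n)$ times.

\paragraph{Edges between outer blossoms.}
Name each outer blossom by one of its vertices, and store the name at all its vertices.
A blossom formed by a shrink inherits the name of its largest outer constituent.
A renamed vertex then sees its blossom at least double in size, so it is renamed at most $\log n$ times.
For each bit position, keep a closest pair structure between the outer vertices whose names have that bit $0$ and those whose names have it $1$, with offsets $\alpha$.
The best of these pairs minimizes \eqref{eq:shrink}.
In total they undergo $\rO(n\log^2n)$ insertions and deletions.

\paragraph{Edges to the fringe of a free blossom.}
Take the order of $V$ in which the initial blossoms are intervals, and cut it into $\lfloor n/\sigma\rfloor$ \emph{clusters} of $\sigma$ consecutive vertices and a remainder.
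A cluster is \emph{available} while it is contained in a free blossom.
The \emph{fringe} of a free blossom $B$ consists of its vertices outside the clusters contained in $B$; there are fewer than $2\sigma$ of them.
Keep one closest pair structure between the outer vertices, with offsets $\alpha$, and the fringes of all free blossoms $B$, with offsets $c(B)-\pi^0(v)$.
It minimizes \eqref{eq:grow} over fringe vertices.
Each of the $\rO(n)$ initial blossoms is free for at most one period, so there are $\rO(n\sigma)$ insertions and deletions.

By Lemma~\ref{lem:epp}, the structures so far need $\tO(n\sigma)$ nearest neighbor operations.
These are determined by the sequence of events, which the rule below makes deterministic.
By Lemma~\ref{lem:nn}, they take $\tO(n^2\sigma/g+\sigma g^8|Y|)=\tO(n^2/h+h^{44}|Y|)$ expected time and file $\tO(\sigma g^4)=\tO(h^{24})$ certificates.

\paragraph{Lower bounds for clusters.}
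For a vertex $u$ and a cluster $C$, let
\[\lambda(u,C)=\min_{v\in C}\bigl(w(u,v)-\pi^0(v)\bigr),\qquad \lambda'(u,C)=\min_{v\in C}\bigl(W(u,v)-\pi^0(v)\bigr).\]
We do not compute either matrix in full.
Instead, at the start of the search, we draw fresh samples $P$ of $h$ rows and $Q$ of $h^2$ columns of $\lambda'$, and compute only these rows and columns.
They define grids $\Gamma(u,C)$ for $\lambda'$ as in Section~\ref{sec:sur}.
Let $\ell(u,C)$ be the largest element of $\Gamma(u,C)$ that is at most $\lambda'(u,C)$.
Put $\ell(u,C)=-\infty$ if there is none or if $C$ meets $X(u)$.
Then $\ell\le\lambda$.

To compute $\ell$, fix $p\in P$ and $C'\in Q$.
The grid value $\lambda'(u,C')+\lambda'(p,C)-\lambda'(p,C')$ is at most $\lambda'(u,C)$ if and only if no $v\in C$ satisfies $W(u,v)<\xi(u)+\eta(v)$, where
\[\xi(u)=\lambda'(u,C'),\qquad \eta(v)=\pi^0(v)+\lambda'(p,C)-\lambda'(p,C')\quad(v\in C).\]
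One call to Lemma~\ref{lem:count} decides this for all $(u,C)$.
The $h^3$ calls take $\tO(h^3n^2/\sigma)=\tO(n^2/h)$ time.

\paragraph{Selecting the next event.}
Number the vertices $o(u)=1,2,\dots$ in the order in which they become outer, with simultaneous ones ordered by index.
Number the clusters $o(C)=1,2,\dots$ as well.
For an outer vertex $u$ and a cluster $C$ contained in a free blossom $B$, the \emph{key} of $(u,C)$ is
\[\bigl(\lambda(u,C)+\alpha(u)+c(B),\ n\,o(u)+o(C)\bigr)\in\KK.\]
It represents the grow event on the edge from $u$ to the first vertex of $C$ attaining $\lambda(u,C)$.
The other candidates are the expansions and the pairs held by the closest pair structures.
Such a candidate has key $(\tau,0)$ if it is due at time $\tau$, and ties among these are broken by a fixed rule.
We select the candidate of smallest key.
This is a valid next event, and its definition involves no random choice.

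To find it, we use $\ell(u,C)$ in place of $\lambda(u,C)$ until the pair $(u,C)$ is \emph{opened}, which means that $\lambda(u,C)$ is computed in $\rO(\sigma)$ time and stored.
As long as the smallest current key belongs to an unopened pair, we open that pair.
Since $\ell\le\lambda$, this ends with the right candidate.
Each cluster keeps the outer vertices in a heap, ordered by their current keys without the summand $c(B)$.
For each selection, we build a heap of the available clusters.
The total time is $\tO(n^2/\sigma)$, plus $\tO(\sigma)$ per opened pair.
It therefore remains to prove that
\begin{equation}\label{eq:opened}
\text{the expected number of opened pairs is }\rO\bigl(n^2/(\sigma h)+|Y|\bigr).
\end{equation}

\paragraph{Counting the opened pairs.}
Let $\hat\tau_i\in\KK$ be the key chosen in the $i$th selection, and let $\tau_i$ be its first coordinate.
If $C$ is available in that selection, let $B_i$ be the free blossom containing it.
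Define
\[a(u)=-\bigl(\alpha(u),\ n\,o(u)\bigr),\qquad e_i(C)=\hat\tau_i-\bigl(c(B_i),\ o(C)\bigr).\]
By the minimality of $\hat\tau_i$, every vertex $u$ that is outer in this selection satisfies
\begin{equation}\label{eq:valid}
\lambda(u,C)\ge a(u)+e_i(C).
\end{equation}
We ignore clusters that are never available.
For every other cluster $C$, let $e(C)=\max_ie_i(C)$, and let $U_C$ be the set of vertices that are outer in the last selection $i'$ in which $C$ is available.
We claim that
\begin{equation}\label{eq:stair}
\lambda(u,C)\ge a(u)+e(C)\qquad(u\in U_C).
\end{equation}

It suffices to extend \eqref{eq:valid} to a vertex $u\in U_C$ that is not yet outer in selection $i$.
Between times $\tau_i$ and $\tau_{i'}$, the initial blossoms $B$ with $B_{i'}\subsetneq B\subseteq B_i$ are inner one after another, each for a period of length $y^0(B)$.
Hence $\tau_{i'}-\tau_i\ge c(B_{i'})-c(B_i)$.
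Together with \eqref{eq:valid} for $i'$, this gives
\[\lambda(u,C)+\alpha(u)+c(B_i)\ge\tau_i,\]
which is the required inequality in the first coordinate.
Moreover, $u$ is numbered after all vertices that are outer in selection $i$.
So $n\,o(u)+o(C)$ exceeds the second coordinate of $\hat\tau_i$, and the claim follows.

At the end of the search we file at most $h$ further certificates.
For $j=1,\dots,h$, let $I_j$ consist of the first $j\lceil n/h\rceil$ outer vertices, provided that there are this many.
Let $J_j$ be the union of the clusters $C$ with $I_j\subseteq U_C$, and put $b(v)=e(C)+\pi^0(v)$ for $v\in C$.
By \eqref{eq:stair}, $(I_j,J_j,a,b)$ is a certificate.
These certificates involve no random choice and are computed in $\tO(n^2/\sigma)$ time.

Only $\rO(n)$ pairs are ever selected.
If any other pair $(u,C)$ is opened in selection $i$, then its current key is at most $\hat\tau_i$.
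The second coordinates exclude equality.
Therefore
\begin{equation}\label{eq:alarm}
u\in U_C\qquad\text{and}\qquad\ell(u,C)<a(u)+e(C).
\end{equation}
Each pair satisfying \eqref{eq:alarm} falls under one of four cases, which we take in order.
\begin{enumerate}
\item The cluster $C$ meets $X(u)$. There are at most $|X|\le|Y|$ such pairs.
\item The set $\{u\}\times C$ lies in no $I_j\times J_j$. Since $U_C$ is an initial segment of the outer vertices, there are fewer than $\lceil n/h\rceil$ such pairs per cluster.
\item We have $\lambda'(u,C)<a(u)+e(C)$. Then $W(u,v)<a(u)+b(v)$ for some $v\in C$. This entry lies in a filed certificate, and hence in $Y$. There are at most $|Y|$ such pairs.
\item The pair belongs to $Z=\{\,(u,C)\mid u\in U_C,\ \lambda'(u,C)\ge a(u)+e(C)\,\}$. By \eqref{eq:alarm} and the definition of $\ell$, its grid has no element between $a(u)+e(C)$ and $\lambda'(u,C)$. It is thus an exception in Lemma~\ref{lem:round}, applied to $\lambda'$, $Z$, $a$, and $e$ with $r=h$. None of these depends on the samples, so there are at most $2n^2/(\sigma h)$ such pairs in expectation.
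\end{enumerate}
This proves \eqref{eq:opened}, and with it Lemma~\ref{lem:search}.\qed

\subsection{Other Formulations}\label{sec:other}
Theorem~\ref{thm:main} carries over to the usual variants with the same time bound.

To maintain a maximum-weight matching that need not be perfect, add an isolated vertex if $n$ is odd.
Give each edge of positive weight the negative of its weight, and give all other pairs weight $0$.
The negative edges of a minimum-weight perfect matching then form an optimal matching.
An update may now also insert and delete any edges at its vertex.
This covers unbalanced bipartite graphs as well.

To maintain a minimum-weight perfect matching in an incomplete graph, give the absent edges a symbolic, infinitely large weight.
Formally, we prepend one lexicographic coordinate to all numbers.
The proofs are unaffected, since they use the weights only as elements of an ordered vector space.
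The graph has a perfect matching exactly when the returned one avoids the absent edges.

For the assignment problem, one may want the dual solution as a potential $p$ on a complete bipartite graph $(V^+,V^-)$, as in \cite{MSYY}.
In that case we keep Algorithm~1 of \cite{MSYY} and execute its run of Dijkstra's algorithm with one closest pair structure.
One side holds the reached vertices of $V^+$, with their distances as offsets.
The other holds the unreached vertices $v\in V^-$, with offsets $-p(v)$.
The closest pair determines the distance of one more vertex of $V^-$, and hence that of its mate, if it has one.
There are $\rO(n)$ insertions and deletions, so Lemmas~\ref{lem:epp}, \ref{lem:sur}, and \ref{lem:nn} give the bound of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:omv}
The online matrix-vector multiplication conjecture implies that, after polynomial preprocessing of a Boolean $N\times N$ matrix $M$, one cannot answer $N$ online Boolean queries $x^\top Mz$ in $\rO(N^{3-\epsilon})$ total time for any $\epsilon>0$~\cite{HKNS}.
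A standard reduction turns each query into two of our updates.
Take vertices $s$, $t$, and $u_i,u_i',v_i,v_i'$ for $1\le i\le N$.
Give weight $0$ to all edges $u_iu_i'$ and $v_iv_i'$, to $u_i'v_j$ if $M_{ij}=1$, to $su_i$ if $x_i=1$, and to $v_j't$ if $z_j=1$.
Give weight $1$ to all other pairs.
A perfect matching of weight $0$ exists if and only if $x^\top Mz=1$, and a new query changes weights only at $s$ and $t$.
Under the conjecture, the amortized time in Theorem~\ref{thm:main} therefore cannot be improved to $\rO(n^{2-\epsilon})$, even for weights in $\{0,1\}$.
\end{remark}

\end{document}
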